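# Reflective Convolution Nuclear Norm Minimization beyond the Rank Condition: Sharp Thresholds for Smooth Layered Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional lifting completes a tensor by minimizing the nuclear norm of a matrix of its translates. For lifted rank $r$ and kernel size $K$, existing guarantees require a sampling rate of order at least $r/K$. We construct tensors for which reflective convolution nuclear norm minimization (RCNNM) does not need the factor $r$. They follow a smooth, even, nondegenerate profile along one mode and are constant along the other $d-1$ modes. With a $[r,2,\ldots,2]$ kernel, their lifted rank is $K/2^{d-1}$. We determine their exact completion threshold under random sampling as the side length grows with the kernel fixed. The critical rate equals $2/(1+\sqrt{K+1})$ for $d=2$. For large $K$, it is asymptotic to $2\log K/(\pi K)$ for $d=3$ and to $c_d/K$ for $d\ge4$, where $1<c_d<3$ and $c_d\to1$. Thus an average of three observations per window recovers a fourth-order tensor of lifted rank $K/8$. In the same limit, no nonzero tensor is recovered with high probability at a rate below $1/K$. For smooth step profiles and $d\ge4$, recovery extends to random-sign sparse corruption under a condition that is optimal up to a profile-dependent constant. Circular lifting gives these step tensors the same rank but fails at every rate up to $r/(20K)$.

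**Keywords:** tensor completion; convolutional low-rankness; reflective boundary condition; phase transition

## 1. Introduction

Low-rank models recover missing data at a sampling cost that grows with the rank. An unstructured matrix of rank $r$, for instance, generically needs at least $r$ observations in every row, and the guarantees for nuclear norm minimization scale accordingly [2, 3]. Lifting-based models apply the same principle to a structured matrix whose rows are the local windows of a tensor.

To state the problem, let $\mathscr A$ map a tensor with $N$ entries to the $N\times K$ matrix of its reflected translates. Given observations $\mathcal M$ on an index set $\Omega$, the RCNNM model of Zhou et al. [1] is

$$\min_{\mathcal L,\mathcal S}\ \|\mathscr A(\mathcal L)\|_*+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad \mathscr P_\Omega(\mathcal L+\mathcal S-\mathcal M)=0,\quad \mathscr P_{\Omega^c}(\mathcal S)=0. \tag{1}$$

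Its corruption-free form is

$$\min_{\mathcal L}\ \|\mathscr A(\mathcal L)\|_*\quad\text{s.t.}\quad \mathscr P_\Omega(\mathcal L-\mathcal M)=0. \tag{2}$$

Suppose that entries are observed with probability $p$ and that observations are corrupted with probability $\gamma$. Put $q=p(1-\gamma)$. The hypotheses of [1, Theorem 4.1] imply that the lifted rank satisfies

$$r\le c\,\frac{q^2K}{p\log^2(e(N+K))}. \tag{3}$$

Related guarantees also depend on the rank. Hankel completion is proved exact from order $\mu c_sr\log^4N$ random samples, where $\mu$ is a coherence parameter and $c_s\ge N/K$ [4]. Circular convolutional lifting handles arbitrary sampling patterns when the observed fraction exceeds $1-K/(4\mu rN)$ [5], and suitable prelearned filters improve the constant [6]. None of these conditions permits a rank proportional to $K$ at a vanishing sampling rate.

We ask how far beyond (3) the same convex program can go. For an explicit family of large tensors with $r$ proportional to $K$, both the rank and the logarithm disappear, and it suffices that $q^2K/p$ exceed a constant. The lifted matrices are very ill conditioned, which we show to be unavoidable. Their small singular values still matter for exact recovery, since the same construction has three different thresholds in orders two, three, and four or more.

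The mechanism is that the observed entries act as traps for a lattice flow, from which the dual certificate is built. The three scales that result are the classical scales of the mean trapping time of a random walk [7, 8]. Our duality between flows and test functions is a nuclear-norm version of Thomson's principle [9]. We also use inexact dual certificates and independent sampling batches, as in [1, 10, 11]. To our knowledge, the reduction of a completion threshold to a trapping problem, and the recovery results it yields, are new.

We prove the following results, all as the side length tends to infinity with the kernel and the rates fixed.

- For smooth layered tensors, we find the exact threshold of (2). In order $d\ge4$, the rate $p=3/K$ suffices at lifted rank $K/2^{d-1}$.
- For step profiles and $d\ge4$, model (1) is exact when $q^2K/p$ exceeds a constant depending only on the profile. For any nonzero tensor, high-probability recovery requires $q^2K/p\ge1$.
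- For step profiles, circular lifting has the same rank but needs $p>r/(20K)$. When $d\ge4$, reflection therefore lowers the required sampling rate by a factor of at least $r/60$.

Section 2 fixes the notation, and Section 3 introduces the tensors and the lattice problem. Section 4 states the recovery theorems and lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2. Notation and Preliminaries

### 2.1. Notation

Tensors are indexed by $[m]^d$, where $[m]=\{1,\ldots,m\}$, so that $N=m^d$. A kernel $[k_1,\ldots,k_d]$ has $K=\prod_ak_a$ offsets $t\in\prod_a\{0,\ldots,k_a-1\}$. Let $\phi(j)=\min\{j,2m-j\}$, applied coordinatewise. The reflective lifting of [1] is

$$\mathscr A(\mathcal X)_{i,t}=\mathcal X_{\phi(i+t)}.$$

The circular lifting $\mathscr A_{\rm circ}$ instead reduces $i+t$ modulo $m$. The spectral, nuclear, Frobenius, and entrywise $\ell_1$ norms are $\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_1$. We write $\mathbf 1$ for an all-ones vector and $\otimes$ for the Kronecker product.

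We use the observation model of [1], with $0<p<1$ and $0\le\gamma<1$. Each index independently belongs to the clean set $\Lambda$, the corrupted set $\Gamma$, or $\Omega^c$, with probabilities $q$, $p\gamma$, and $1-p$. On $\Omega=\Lambda\cup\Gamma$ we observe $\mathcal L_0+\mathcal S_0$, where $\mathcal S_0$ has support $\Gamma$, independent symmetric signs, and arbitrary magnitudes. For model (2) we take $\gamma=0$.

A model *recovers* the true solution if that solution is its unique minimizer, and it *fails* if that solution is not a minimizer. "With high probability" means with probability tending to one as $m\to\infty$, with $d$, the kernel, $p$, and $\gamma$ fixed.

### 2.2. Preliminaries

Let $\mathbf X_0=\mathscr A(\mathcal L_0)=\mathbf U\mathbf\Sigma\mathbf V^{\mathsf T}$ be a compact SVD, and set

$$\mathcal B_0=\mathscr A^*(\mathbf U\mathbf V^{\mathsf T}),\qquad \mathscr P_{\mathbb T^\perp}(\mathbf Z)=(\mathbf I-\mathbf U\mathbf U^{\mathsf T})\mathbf Z(\mathbf I-\mathbf V\mathbf V^{\mathsf T}).$$

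The one-sided derivative of $\|\mathscr A(\cdot)\|_*$ at $\mathcal L_0$ in the direction $\mathcal H$ is

$$\langle\mathcal B_0,\mathcal H\rangle+\|\mathscr P_{\mathbb T^\perp}\mathscr A(\mathcal H)\|_*. \tag{4}$$

By convexity, every $\mathbf W\in\mathbb T^\perp$ therefore satisfies

$$\|\mathscr A(\mathcal L_0+\mathcal H)\|_*-\|\mathbf X_0\|_*\ge\langle\mathcal B_0+\mathscr A^*(\mathbf W),\mathcal H\rangle+(1-\|\mathbf W\|_2)\|\mathscr P_{\mathbb T^\perp}\mathscr A(\mathcal H)\|_*. \tag{5}$$

If $h$ is a function of an i.i.d. field on $\mathbb Z^n$, then $h_v$ denotes its value on the field shifted by $v$. We use the mean ergodic theorem in the following form. For $s\in\{1,2\}$ and $h\in L^s$, the average of $h_v$ over $v\in[m]^n$ converges to $\mathbb Eh$ in $L^s$.

## 3. Smooth Layered Tensors

### 3.1. Construction and Lifted Rank

Let $d\ge2$ and $r\ge2$. We use the kernel $[r,2,\ldots,2]$ and write

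$$n=d-1,\qquad J=2^n,\qquad M=m^n,\qquad K=rJ.$$

A *profile* is an even function $F\in C^\infty(\mathbb R)$ with $\int_0^1F^2=1$ such that $F,F',F'',\ldots$ are linearly independent on $[0,1]$. A normalized Gaussian is an example. The associated *layered tensor* is

$$(\mathcal L_0)_{u,v}=f_u:=F(1-u/m),\qquad u\in[m],\ v\in[m]^n. \tag{6}$$

We call $F$ a *step profile* if, in addition, it is constant on $[0,\eta]$ and on $[1-\eta,1]$ for some $\eta>0$, and $F(0)\ne F(1)$. Linear independence is automatic in this case, because a linear relation among the derivatives would make $F$ analytic on $[0,1]$.

For any nonzero tensor, define the effective rank

$$r_*=\|\mathbf X_0\|_*^2/\|\mathbf X_0\|_F^2\ge1.$$

**Proposition 3.1 (Lifted geometry).** *For every profile and all large $m$, the tensor (6) has lifted rank $r=K/2^{d-1}$. The space $\mathbb V=\{\mathcal H:\mathscr P_{\mathbb T^\perp}\mathscr A(\mathcal H)=0\}$ consists of the tensors that depend only on $u$. Moreover, $r_*\to1$ as $m\to\infty$.*

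The proof is in Appendix A. In the notation of [1], these tensors have $\dim\mathbb V=m$ and the smallest possible coordinate coherence, $\mu_{\mathbb V}=1$.

### 3.2. The Critical Kernel Size

Let $(\omega_v)_{v\in\mathbb Z^n}$ be independent Bernoulli variables of mean $p$, and let $\mathbf Q=\mathbf I_J-\mathbf 1\mathbf 1^{\mathsf T}/J$. A *flow* is a square-integrable function $w$ of the field with values in $\mathbf 1^\perp\subset\mathbb R^J$. Put

$$\mathbf C(w)=\mathbb E\,ww^{\mathsf T},\qquad \|w\|_*=\operatorname{Tr}\mathbf C(w)^{1/2}.$$

Each scalar $h\in L^2$ gives a flow $\nabla h=\mathbf Q(h_t)_{t\in\{0,1\}^n}$. We define the *critical kernel size* $K_d(p)$ as the least constant such that

$$J^2(\mathbb Eh)^2\le K_d(p)\,\|\nabla h\|_*^2\qquad\text{for all }h\in L^2\text{ with }\omega_0h=0. \tag{7}$$

For a deterministic function $g$ on $\mathbb Z^n$, let $\nabla g$ be the matrix with rows $\mathbf Q(g(v+t))_t$, $v\in\mathbb Z^n$. For $d\ge4$, set

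$$\kappa_d=\inf\{\|\nabla g\|_*:\ g\text{ finitely supported},\ g(0)=1\},\qquad c_d=J^2/\kappa_d^2.$$

Thus $\kappa_d$ is the capacity of a lattice point, measured in the nuclear norm.

**Theorem 3.2 (Critical kernel size).** *The constant $K_d(p)$ is finite for all $d\ge2$ and $0<p<1$. It satisfies*

$$K_2(p)=\frac{4(1-p)}{p^2},\qquad K_3(p)\sim\frac{2\log(1/p)}{\pi p},\qquad K_d(p)\sim\frac{c_d}{p}\quad(d\ge4),$$

*where the asymptotics are as $p\to0$. For $d\ge4$, one also has $K_d(p)\le c_d(1-p)/p$ for every $p$. Finally, $1<c_d<3$, and $c_d\to1$ as $d\to\infty$.*

Appendix B contains the proof.

## 4. Recovery Guarantees and Lower Bounds

### 4.1. Exact Threshold

**Theorem 4.1 (Sharp threshold).** *Let $\mathcal L_0$ be the tensor (6) for a fixed profile, with kernel $[r,2,\ldots,2]$.*

1. *If $K>K_d(p)$, then (2) recovers $\mathcal L_0$ with high probability.*
2. *If $K<K_d(p)$, then (2) fails with high probability. For any $\gamma$, so does (1), simultaneously for all $\lambda>0$.*

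The threshold does not depend on the profile. Recovery by (2) persists when observations are added, and failure persists when they are removed. Theorems 3.2 and 4.1 therefore give the critical rates directly.

**Corollary 4.2 (Critical sampling rates).** *In the setting of Theorem 4.1, let*

$$p_2=\frac{2}{1+\sqrt{K+1}},\qquad p_3=\frac{2\log K}{\pi K},\qquad p_d=\frac{c_d}{K}\quad(d\ge4).$$

*Fix $0<\varepsilon<1$, and if $d\ge3$, let $r$ be sufficiently large in terms of $d$ and $\varepsilon$. With high probability, (2) recovers $\mathcal L_0$ when $p\ge(1+\varepsilon)p_d$ and fails when $p\le(1-\varepsilon)p_d$. For $d\ge4$ and every $r\ge2$, any $p\ge3/K$ suffices.*

At $p=3/K$, a row of the lifted matrix contains three observed entries on average, however large the rank is.

### 4.2. Recovery under Sparse Corruption

**Theorem 4.3 (Robust recovery).** *Let $d\ge4$, and let $\mathcal L_0$ be the tensor (6) for a step profile, with kernel $[r,2,\ldots,2]$. Put $A_F=\max_{[0,1]}|F|+3/\sqrt\eta$. If*

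$$\frac{q^2K}{p}\ge12A_F^2,\qquad \lambda=\frac{2A_F}{q}\sqrt{\frac KN}, \tag{8}$$

*then (1) recovers $(\mathcal L_0,\mathcal S_0)$ with high probability.*

Condition (8) involves the same quantity $q^2K/p$ as (3), without the rank or the logarithm. It allows any corruption probability below one once the kernel is large enough. Theorems 4.1 and 4.3 are proved in Appendix C.

### 4.3. Lower Bounds

The next result shows that no other tensor improves on (8) by more than a constant factor.

**Proposition 4.4 (Universal lower bound).** *Fix any order and any kernel. For each $m$, let $\mathcal L_0$ be any nonzero deterministic tensor. The probability that $(\mathcal L_0,\mathcal S_0)$ minimizes (1) for at least one $\lambda>0$ is at most*

$$\frac{q^2K}{p\,r_*}+o(1).$$

*The same bound, with $q=p$, holds for the probability that $\mathcal L_0$ minimizes (2).*

In particular, (2) always needs $p\ge1/K$. Since $c_d\to1$, the constant in this bound is the best one valid for all orders. The proposition also shows that recovery at a rate of order $1/K$ forces a bounded effective rank, so any example of large rank must be ill conditioned.

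Ill-conditioning alone is not sufficient, because the boundary rule also matters.

**Theorem 4.5 (Failure of circular lifting).** *Let $d\ge2$, and let $\mathcal L_0$ be the tensor (6) for a step profile, with kernel $[r,2,\ldots,2]$. Then $\operatorname{rank}\mathscr A_{\rm circ}(\mathcal L_0)=r$ for all large $m$. If $p\le r/(20K)$, the circular version of (2) fails with high probability. For any $\gamma$, so does the circular version of (1), simultaneously for all $\lambda>0$.*

Both lower bounds are proved in Appendix D.

## 5. Conclusion

The lifted rank does not determine the sampling cost of RCNNM. In order at least four, smooth layered tensors of rank proportional to $K$ are recovered within a factor of three of the lowest rate possible for any nonzero tensor. In orders two and three, the same family has thresholds of order $K^{-1/2}$ and $(\log K)/K$.

The recovery results concern one explicit family and are asymptotic in the side length. They give no finite-size failure bound and no stability estimate under dense noise. We do not know whether some other tensor of order at most three, with rank proportional to $K$, can be recovered at a rate of order $1/K$.

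## Appendix A. Reflective Geometry of Layered Tensors

In Appendices A, C, and D, constants $C$ and asymptotic notation may depend on all fixed parameters, but not on $m$.

The lifting factors as $\mathscr A(g\otimes h)=\mathscr A_1(g)\otimes\mathscr A_2(h)$, where $\mathscr A_1(g)$ is $m\times r$ and $\mathscr A_2(h)$ is $M\times J$. The zero-one matrices $\mathbf E_u=\mathscr A_1(\mathbf e_u)$ have disjoint supports, and their multiplicities $d_u=\|\mathbf E_u\|_F^2$ lie in $[1,2r]$. Hence

$$\Big\|\sum_u\mathbf E_u\otimes\mathbf Z_u\Big\|_F^2=\sum_ud_u\|\mathbf Z_u\|_F^2. \tag{A.1}$$

Also, $\mathbf E_u^{\mathsf T}\mathbf E_{u'}=0$ when $|u-u'|\ge r$.

Call $u$ *inner* if $r\le u\le m-r$. An inner index occurs exactly at the positions $(u-t,t)$, so $d_u=r$ and $\mathbf E_u^{\mathsf T}\mathbf E_u=\mathbf I_r$. Let $\partial$ be the set of $v\in[m]^n$ having a coordinate in $\{1,m-1,m\}$. Each $v\notin\partial$ occurs in $\mathscr A_2$ exactly at the positions $(v-t,t)$.

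### A.1. The Polar Factor

**Lemma A.1 (Pullback of the polar factor).** *For large $m$, the matrix $\mathbf X=\mathscr A_1(f)$ has rank $r$. Let $\mathbf O=\mathbf X(\mathbf X^{\mathsf T}\mathbf X)^{-1/2}$ and $a=\sqrt{m/r}\,\mathscr A_1^*(\mathbf O)$. Then $\max_u|a_u|\le C$, and $a_u=f_u+o(1)$ uniformly over inner $u$. In particular, $m^{-1}\sum_ua_u^2\to1$. For a step profile, $\max_u|a_u|\le A_F$ for large $m$.*

*Proof.* Since $F$ is even, $\mathbf X_{i,t}=F(1-(i+t)/m)$ in every row, including the reflected rows. Taking scaled finite differences of the columns shows that the column space is spanned by $r$ vectors with entries

$$F^{(j)}(1-i/m)+O(1/m),\qquad 0\le j<r.$$

Their Gram matrix, divided by $m$, has a positive definite limit. Thus the rank is $r$, and each vector $z$ in the column space satisfies

$$|z_i|\le Cm^{-1/2}\|z\|_2,\qquad |z_{i+1}-z_i|\le Cm^{-3/2}\|z\|_2. \tag{A.2}$$

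Applying this to the columns of $\mathbf O$ gives $|a_u|\le C$. For inner $u$, it also gives

$$a_u=\sqrt{m/r}\,(\mathbf O\mathbf 1)_u+O(1/m).$$

Next, $\|\mathbf X-f\mathbf 1^{\mathsf T}\|_F=O(m^{-1/2})$ and $\|f\|_2^2/m\to1$. Continuity of the matrix square root gives

$$(\mathbf X^{\mathsf T}\mathbf X/m)^{1/2}\to\mathbf 1\mathbf 1^{\mathsf T}/\sqrt r. \tag{A.3}$$

Multiplying $\mathbf X=\mathbf O(\mathbf X^{\mathsf T}\mathbf X)^{1/2}$ by $\mathbf 1$ now yields $\|\mathbf O\mathbf 1-\sqrt{r/m}\,f\|_2\to0$. This difference lies in the column space, so its entries are $o(m^{-1/2})$ by (A.2). Hence $a_u=f_u+o(1)$ for inner $u$.

For a step profile, the first $\lceil\eta m/2\rceil$ rows of $\mathbf X$ coincide, and so do the last $\lceil\eta m/2\rceil$. The same then holds for $\mathbf O$. Since $\|\mathbf O\|_2=1$, each repeated row has Euclidean norm at most $\sqrt{2/(\eta m)}$. A non-inner index occurs only within one of these two groups, and at most twice in each column. Therefore

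$$|a_u|\le\sqrt{m/r}\cdot2\sqrt r\cdot\sqrt{2/(\eta m)}<3/\sqrt\eta.\qquad\square$$

Since $\mathbf X_0=\mathbf X\otimes\mathbf 1\mathbf 1^{\mathsf T}$, we have $\mathbf U\mathbf V^{\mathsf T}=\mathbf O\otimes\mathbf 1\mathbf 1^{\mathsf T}/\sqrt{MJ}$. All entries of $\mathcal B_0$ are therefore $O(N^{-1/2})$, and

$$(\mathcal B_0)_{u,v}=\sqrt{K/N}\,a_u\qquad(v\notin\partial). \tag{A.4}$$

With $\mathbf P=\mathbf 1\mathbf 1^{\mathsf T}/M$, the normal projection is

$$\mathscr P_{\mathbb T^\perp}(\mathbf Z)=(\mathbf I-\mathbf O\mathbf O^{\mathsf T}\otimes\mathbf P)\,\mathbf Z\,(\mathbf I\otimes\mathbf Q). \tag{A.5}$$

For a tensor $\mathcal H$ with slices $\mathcal H_u$, put

$$x=\|\mathscr P_{\mathbb T^\perp}\mathscr A(\mathcal H)\|_F,\qquad x_u=\|(\mathbf I-\mathbf P)\mathscr A_2(\mathcal H_u)\mathbf Q\|_F.$$

Multiplying (A.5) on the left by $\mathbf I\otimes(\mathbf I-\mathbf P)$ and using (A.1) gives

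$$\sum_ux_u^2\le x^2. \tag{A.6}$$

*Proof of Proposition 3.1.* The rank is given by Lemma A.1, and $r_*\to1$ follows from (A.3). Tensors with constant slices lie in $\mathbb V$ by (A.5).

Conversely, suppose that $x=0$. By (A.6), all rows of $\mathscr A_2(\mathcal H_u)\mathbf Q$ coincide. For each coordinate $b$, the difference $\mathcal H_{u,\phi(v+\mathbf e_b)}-\mathcal H_{u,v}$ is then independent of $v$. Its values at $v_b=m-1$ and $v_b=m$ are opposite, so it vanishes. Hence each slice is constant. $\square$

### A.2. Control of the Boundary

Let $\ell=\lceil\log^2m\rceil$ and $y=\|\mathscr P_\Lambda(\mathcal H)\|_1$. Let $\mathscr P_\partial$ retain the entries with $v\in\partial$.

**Lemma A.2 (Boundary estimates).** *With high probability, every $\mathcal H$ satisfies*

$$\|\mathscr P_\partial(\mathcal H)\|_1\le C\big(y/\ell+\sqrt{\ell M}\,x\big). \tag{A.7}$$

*On the same event, $y=0$ implies $\|\mathscr P_\partial(\mathcal H)\|_F\le C\sqrt\ell\,x$, and $x=y=0$ implies $\mathcal H=0$.*

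*Proof.* By the Chernoff bound, with probability at least $1-nNe^{-q\ell/8}$, every axis-parallel segment of $\ell$ sites in a slice contains at least $q\ell/2$ clean sites. We work on this event.

Attach to each $v\in\partial$ a segment $I_v$ of $\ell$ sites that starts at $v$ and points inward along a coordinate lying in $\{1,m-1,m\}$. Each site belongs to at most $3n$ such segments. Averaging the triangle inequality over the clean sites of $I_v$ gives

$$|\mathcal H_{u,v}|\le\frac{2}{q\ell}\sum_{v'\in I_v,\ (u,v')\in\Lambda}|\mathcal H_{u,v'}|+\sum_{\text{edges }v'v''\text{ of }I_v}|\mathcal H_{u,v'}-\mathcal H_{u,v''}|. \tag{A.8}$$

Write $g_u=\|\mathscr A_2(\mathcal H_u)\mathbf Q\|_F$ and $b_u=\sum_{v\in\partial}|\mathcal H_{u,v}|$, and let $y_u$ be the contribution of slice $u$ to $y$. Each edge difference is a difference of two entries in one row of $\mathscr A_2(\mathcal H_u)\mathbf Q$. The squared edge differences thus sum to at most $Cg_u^2$. The segments contain $O(\ell M/m)$ edges in total, so Cauchy–Schwarz gives

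$$b_u\le Cy_u/\ell+C\sqrt{\ell M/m}\,g_u.$$

The column sums of $\mathscr A_2(\mathcal H_u)$ differ from one another by at most $Cb_u$. Hence

$$g_u\le x_u+\|\mathbf P\mathscr A_2(\mathcal H_u)\mathbf Q\|_F\le x_u+CM^{-1/2}b_u.$$

Because $\ell/m\to0$, these two inequalities imply $b_u\le C(y_u/\ell+\sqrt{\ell M/m}\,x_u)$. Summing over $u$ and using (A.6) proves (A.7).

If $y=0$, the same inequalities give $g_u\le2x_u$ for large $m$. Squaring (A.8) and summing gives $\|\mathscr P_\partial(\mathcal H)\|_F^2\le C\ell\sum_ug_u^2\le C\ell x^2$. If also $x=0$, each slice is constant and vanishes at a clean site. $\square$

## Appendix B. The Lattice Problem

### B.1. Flows and Test Functions

For a flow $w=(w^t)_t$, the adjoint of $\nabla$ is $\nabla^*w=\sum_tw^t_{-t}$. Call $w$ *feasible* if $\nabla^*w=-1$ almost surely on $\{\omega_0=0\}$.

**Lemma B.1 (Flow duality).** *Every feasible flow satisfies $K_d(p)\le J^2\|\mathbf C(w)\|_2$, even if it depends on further i.i.d. labels at the sites. If $K_d(p)<\infty$, some centered feasible flow depending only on $\omega$ attains equality.*

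*Proof.* Identify $w$ with the operator $z\mapsto z^{\mathsf T}w$ from $\mathbb R^J$ to $L^2$. Its nuclear norm is $\|w\|_*$, and its operator norm is $\|\mathbf C(w)\|_2^{1/2}$. For $w$ feasible and $\omega_0h=0$,

$$|\mathbb Eh|=|\mathbb E\langle w,\nabla h\rangle|\le\|\mathbf C(w)\|_2^{1/2}\|\nabla h\|_*.$$

Conversely, (7) says that the functional $\nabla h\mapsto-\mathbb Eh$, restricted to such $h$, has norm $\sqrt{K_d(p)}/J$. By the Hahn–Banach theorem, it is represented by a flow with that operator norm, and this flow is feasible. Subtracting its mean does not increase $\mathbf C(w)$. It also preserves $\nabla^*w$, because the components of $\mathbb Ew$ sum to zero. $\square$

For a deterministic $j\in\ell^2(\mathbb Z^n;\mathbf 1^\perp)$, put $\nabla^*j(v)=\sum_tj^t(v-t)$ and $j^{\mathsf T}j=\sum_vj(v)j(v)^{\mathsf T}$. For a random variable $\xi$, write $\xi*j=\sum_v\xi_vj(-v)$, and similarly for scalar functions. This convolution commutes with $\nabla$ and $\nabla^*$. If the translates of $\xi$ are orthogonal, then

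$$\mathbf C(\xi*j)=(\mathbb E\xi^2)\,j^{\mathsf T}j. \tag{B.1}$$

**Lemma B.2 (Test functions).** *If $g\in\ell^1(\mathbb Z^n)$, $g(0)=1$, and $p\|g\|_1<1$, then*

$$\sqrt{pK_d(p)}\ge\frac{J(1-p)(1-p\|g\|_1)}{\|\nabla g\|_*+J\sqrt p\,\|g\|_2+Jp\|g\|_1}.$$

*Proof.* Let $h'=1-\omega_0*g$ and $h=(1-\omega_0)h'$. Then $\omega_0h=0$ and $\mathbb Eh\ge(1-p)(1-p\|g\|_1)$. The rows of $\nabla g$ sum to zero, so $\nabla h'=-(\omega_0-p)*\nabla g$. By (B.1), $\|\nabla h'\|_*\le\sqrt p\,\|\nabla g\|_*$.

The correction $h-h'=\omega_0\sum_{v\ne0}\omega_vg(-v)$ has $L^2$ norm at most $\sqrt p\,(\sqrt p\,\|g\|_2+p\|g\|_1)$. Every $z\in L^2$ satisfies $\|\nabla z\|_*\le J\|z\|_{L^2}$. Substituting $h$ in (7) proves the claim. $\square$

Below, $\int$ denotes the average over $\theta\in[-\pi,\pi]^n$. For $\alpha\in\{0,1\}^n$, set

$$\pi_\alpha(\theta)=\prod_{\alpha_b=1}\sin^2(\theta_b/2)\prod_{\alpha_b=0}\cos^2(\theta_b/2).$$

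The Fourier multiplier of $\nabla$ is $\mathbf Q(e^{i\theta\cdot t})_t$, and that of $\nabla^*\nabla$ is $\psi=J(1-\pi_0)$.

Suppose that $j\in\ell^2$ has transform $\varphi(\theta)\mathbf Q(e^{i\theta\cdot t})_t$, where $\varphi$ is real and even in each coordinate. In the Walsh basis $J^{-1/2}((-1)^{\alpha\cdot t})_t$, $\alpha\ne0$, the off-diagonal entries of $j^{\mathsf T}j$ have integrands that are odd in some coordinate. The eigenvalues of $j^{\mathsf T}j$ on $\mathbf 1^\perp$ are therefore the diagonal entries

$$J\int\pi_\alpha\varphi^2,\qquad\alpha\ne0. \tag{B.2}$$

### B.2. Proof of Theorem 3.2 for $d=2$

Here $J=2$ and $\|\nabla h\|_*^2=\mathbb E(h_1-h_0)^2/2$. Let $D_-,D_+\ge0$ be the distances from the origin to the nearest observed sites on the left and right, both zero when $\omega_0=1$. Put $h^*=D_-D_+/2$.

On $\{\omega_0=0\}$ we have $2h_0^*-h_1^*-h_{-1}^*=1$. Every $h$ with $\omega_0h=0$ therefore satisfies

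$$\mathbb Eh=\mathbb E\big[(h_1-h_0)(h_1^*-h_0^*)\big].$$

By Cauchy–Schwarz, the ratio $(\mathbb Eh)^2/\mathbb E(h_1-h_0)^2$ is largest at $h=h^*$, where it equals $\mathbb Eh^*$. Given $\omega_0=0$, the two distances are independent geometric variables of mean $1/p$. Thus $K_2(p)=8\,\mathbb Eh^*=4(1-p)/p^2$. $\square$

### B.3. Proof of Theorem 3.2 for $d\ge4$

Since $n\ge3$, the function $1/\psi$ is integrable. Taking $\varphi=1/\psi$ gives $j_0\in\ell^2$ with $\nabla^*j_0=\delta_0$. For finitely supported $g$, we then have $g(0)=\langle j_0,\nabla g\rangle\le\|j_0^{\mathsf T}j_0\|_2^{1/2}\|\nabla g\|_*$. By (B.2),

$$c_d\le\max_{\alpha\ne0}\ J\int\frac{\pi_\alpha}{(1-\pi_0)^2}.$$

Let $\beta_k=4^{-k}\binom{2k}{k}$, which is the mean of $\cos^{2k}(\theta/2)$. It satisfies $2(\beta_k-\beta_{k+1})=\beta_k/(k+1)\le2\beta_{k+1}\le1$. Expanding $(1-\pi_0)^{-2}$ in powers of $\pi_0$ gives

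$$c_d\le\max_{\alpha\ne0}\sum_{k\ge0}(k+1)\Big(\frac{\beta_k}{k+1}\Big)^{|\alpha|}(2\beta_{k+1})^{n-|\alpha|}=\sum_{k\ge0}\beta_k(2\beta_{k+1})^{n-1}.$$

The term $k=0$ equals one. Since $\beta_{k+1}\le\beta_k\le(\pi k)^{-1/2}$, the sum is at most $1+4\pi^{-3/2}\sum_{k\ge1}k^{-3/2}<2.88$. By dominated convergence, it tends to one as $n\to\infty$. In the other direction, $g=\delta_0$ gives $\kappa_d\le\|\mathbf Q\|_*=J-1$, so $c_d>1$.

The Hahn–Banach theorem, applied to $\nabla g\mapsto g(0)$, provides $j\in\ell^2(\mathbb Z^n;\mathbf 1^\perp)$ with

$$\nabla^*j=\delta_0,\qquad J^2\|j^{\mathsf T}j\|_2=c_d. \tag{B.3}$$

The flow $(\omega_0/p-1)*j$ is feasible, so Lemma B.1 and (B.1) give $K_d(p)\le c_d(1-p)/p$. Finally, let $p\to0$ in Lemma B.2 with $g$ fixed and finitely supported, and then optimize over $g$. This gives $\liminf pK_d(p)\ge c_d$. $\square$

### B.4. Proof of Theorem 3.2 for $d=3$

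Now $J=4$, $\psi\asymp|\theta|^2$, and $\psi=|\theta|^2+O(|\theta|^4)$. For $0<\mu<1$, let $G_\mu$ have Fourier transform $1/(\psi+\mu)$, so that $\nabla^*\nabla G_\mu=\delta_0-\mu G_\mu$. Expansion in powers of $\pi_0$, whose Fourier coefficients are nonnegative, shows that $G_\mu\ge0$.

Put $T_\mu=\log(1/\mu)/(4\pi)$. Integration in polar coordinates gives, for a numerical constant $C_0\ge1$,

$$G_\mu(0)=T_\mu+O(1),\qquad\|G_\mu\|_1=1/\mu,\qquad\|G_\mu\|_2^2\le C_0/\mu.$$

The three eigenvalues (B.2) for $j=\nabla G_\mu$ sum to $G_\mu(0)-\mu\|G_\mu\|_2^2$. The one with $\alpha=(1,1)$ is $O(1)$ because $\pi_{(1,1)}\le C|\theta|^4$, and the other two are equal by symmetry. The eigenvalues are therefore

$$T_\mu/2+O(1),\qquad T_\mu/2+O(1),\qquad O(1). \tag{B.4}$$

*Lower bound.* Apply Lemma B.2 to $g=G_p/G_p(0)$. Then $\|\nabla g\|_*\sim\sqrt{2/T_p}$, while $p\|g\|_1$ and $\sqrt p\,\|g\|_2$ are $O(1/T_p)$. Hence

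$$pK_3(p)\ge(8-o(1))T_p=(2/\pi-o(1))\log(1/p).$$

*Upper bound.* Fix $0<\varepsilon<1$. For $k\ge1$, take independent Bernoulli fields $\omega^{(k)}$ with means $\rho_k=(1-\varepsilon)\varepsilon^{k-1}p$. Since $\sum_k\rho_k=p$, we can realize $\omega$ as the maximum of these fields and one further independent Bernoulli field. Set $\mu_k=\varepsilon\rho_{k+1}/C_0$ and $\zeta^{(0)}=1$, and define

$$\xi^{(k)}=\zeta^{(k-1)}\big(\omega_0^{(k)}/\rho_k-1\big),\qquad w^{(k)}=\xi^{(k)}*\nabla G_{\mu_k},\qquad\zeta^{(k)}=-\mu_k\,\xi^{(k)}*G_{\mu_k}.$$

Conditioning on the earlier fields shows that the variables $\xi_v^{(k)}$ are orthogonal over all pairs $(k,v)$. With $s_k=\mathbb E(\xi^{(k)})^2$, we obtain

$$s_1\le1/\rho_1,\qquad\mathbb E(\zeta^{(k)})^2\le C_0\mu_ks_k,\qquad s_{k+1}\le\varepsilon s_k.$$

Together with (B.1) and (B.4), this shows that $w=\sum_kw^{(k)}$ converges in $L^2$ and that

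$$\|\mathbf C(w)\|_2\le\sum_k\frac{\varepsilon^{k-1}}{\rho_1}\Big(\frac{T_{\mu_k}}2+O(1)\Big)=\frac{\log(1/p)+O_\varepsilon(1)}{8\pi(1-\varepsilon)^2p}.$$

On $\{\omega_0=0\}$ we have $\nabla^*w^{(k)}=\xi^{(k)}+\zeta^{(k)}=\zeta^{(k)}-\zeta^{(k-1)}$. Since $\zeta^{(k)}\to0$ in $L^2$, these terms sum to $-1$, so $w$ is feasible. Lemma B.1 now shows that $K_3(p)$ is finite. Letting $p\to0$ and then $\varepsilon\to0$ gives the matching upper bound. $\square$

## Appendix C. Proofs of the Recovery Theorems

Extend the observation labels and signs of each slice independently to $\mathbb Z^n$. We write $w_{u,v}$ for the translate $w_v$ evaluated on slice $u$.

### C.1. Gram Matrices and the Certificate

**Lemma C.1 (Gram limit).** *Let $w,w'$ be fixed centered flows, and let $w^{[u]}=\alpha_uw+\alpha_u'w'$ with uniformly bounded deterministic coefficients. Suppose that $\mathbf Z_u\in\mathbb R^{M\times J}$ has rows $w^{[u]}_{u,v}$, up to an error whose expected squared Frobenius norm is $o(M)$ uniformly in $u$. Then $\mathbf Z=\sum_u\mathbf E_u\otimes\mathbf Z_u$ satisfies*

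$$\frac1N\mathbf Z^{\mathsf T}\mathbf Z-\mathbf I_r\otimes\frac1m\sum_u\mathbf C(w^{[u]})\to0\quad\text{in probability}.$$

*Proof.* By (A.1), the errors change $\mathbf Z/\sqrt N$ by a matrix tending to zero in probability, so we may omit them. Then

$$\frac1N\mathbf Z^{\mathsf T}\mathbf Z=\frac1m\sum_{|u-u'|<r}\mathbf E_u^{\mathsf T}\mathbf E_{u'}\otimes\frac1M\mathbf Z_u^{\mathsf T}\mathbf Z_{u'}.$$

Distinct slices are independent, and the flows are centered. The mean ergodic theorem therefore shows that $M^{-1}\mathbf Z_u^{\mathsf T}\mathbf Z_{u'}-\delta_{uu'}\mathbf C(w^{[u]})\to0$ in $L^1$. The convergence is uniform in $u,u'$ because the slices are identically distributed and the coefficients are bounded. Finally, $\mathbf E_u^{\mathsf T}\mathbf E_u=\mathbf I_r$ for all but $O(1)$ indices. $\square$

Given centered flows $w,w'$, put $w^{[u]}=a_uw+w'$. Let $\mathbf W_u$ be the matrix with rows $w^{[u]}_{u,v}$, $v\in[m]^n$. Define

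$$\mathbf W=\sqrt{\frac KN}\sum_u\frac1{d_u}\mathbf E_u\otimes(\mathbf I-\mathbf P)\mathbf W_u,\qquad\mathcal Y_{u,v}=\sqrt{\frac KN}\Big(a_u+(\nabla^*w^{[u]})_{u,v}\Big),$$

and let $\mathcal R=\mathcal B_0+\mathscr A^*(\mathbf W)-\mathcal Y$.

**Lemma C.2 (Certificate).** *The matrix $\mathbf W$ lies in $\mathbb T^\perp$, and*

$$\|\mathbf W\|_2^2-\frac{J^2}K\Big\|\frac1m\sum_u\mathbf C(w^{[u]})\Big\|_2\to0\quad\text{in probability}. \tag{C.1}$$

*The residual $\mathcal R$ is supported on $v\in\partial$ and satisfies*

$$\mathbb E\|\mathcal R\|_F^2\le\frac Cm,\qquad\|\mathcal R\|_\infty\le\frac C{\sqrt N}\Big(1+\max_{u\in[m],\,v\in\{0,\ldots,m\}^n}\|w^{[u]}_{u,v}\|_2\Big). \tag{C.2}$$

*Proof.* Membership in $\mathbb T^\perp$ follows from (A.5) and $\mathbf W_u\mathbf Q=\mathbf W_u$. The mean ergodic theorem gives $\mathbb E\|\mathbf P\mathbf W_u\|_F^2=o(M)$. Lemma C.1 then yields (C.1), because $d_u=r$ for inner $u$ and $K/r^2=J^2/K$.

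Slice $u$ of $\mathscr A^*(\mathbf W)$ equals $\sqrt{K/N}\,\mathscr A_2^*((\mathbf I-\mathbf P)\mathbf W_u)$. At $v\notin\partial$, the term $\mathbf P\mathbf W_u$ contributes nothing, since its rows coincide and each sums to zero. The term $\mathbf W_u$ contributes $(\nabla^*w^{[u]})_{u,v}$. By (A.4), $\mathcal R$ vanishes at these entries.

At $v\in\partial$, the number $\sqrt N\,\mathcal R_{u,v}$ is a bounded constant plus a bounded linear combination of components of translates of $w^{[u]}$ and of their average over $[m]^n$. There are $O(N/m)$ such entries, which proves (C.2). $\square$

### C.2. Proof of Theorem 4.1

*Recovery.* Let $w$ be the optimal centered flow of Lemma B.1, and take $w'=0$. Feasibility of $w$ means that $\mathcal Y$ vanishes outside $\Omega$. By (C.1) and Lemma A.1,

$$\|\mathbf W\|_2^2\to K_d(p)/K<1.$$

By (C.2) and Markov's inequality, $\|\mathcal R\|_F\le m^{-1/4}$ with high probability.

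Let $\mathcal H\ne0$ vanish on $\Omega$. Lemma A.2 gives $x>0$ and $|\langle\mathcal R,\mathcal H\rangle|\le Cm^{-1/4}\sqrt\ell\,x$. Inequality (5) then yields

$$\|\mathscr A(\mathcal L_0+\mathcal H)\|_*-\|\mathbf X_0\|_*\ge\big(1-\|\mathbf W\|_2-Cm^{-1/4}\sqrt\ell\big)x>0.$$

*Failure.* If $K<K_d(p)$, then (7) provides $h\in L^2$ with $\omega_0h=0$ and $J\,\mathbb Eh>\sqrt K\,\|\nabla h\|_*$. The tensor $\mathcal H_{u,v}=-a_uh_{u,v}$ vanishes on $\Omega$. By (A.4) and the mean ergodic theorem,

$$N^{-1/2}\langle\mathcal B_0,\mathcal H\rangle\to-\sqrt K\,\mathbb Eh\quad\text{in probability}.$$

The rows of $\mathscr A_2(\mathcal H_u)\mathbf Q$ equal $-a_u(\nabla h)_{u,v}$, except for $O(M/m)$ reflected rows with bounded second moments. The flow $\nabla h$ is centered, so Lemma C.1 gives

$$N^{-1/2}\|\mathscr A(\mathcal H)(\mathbf I\otimes\mathbf Q)\|_*\to r\|\nabla h\|_*=(K/J)\|\nabla h\|_*.$$

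By (A.5) and the choice of $h$, the derivative (4) is negative with high probability. A small step along $\mathcal H$ keeps the constraints and $\mathcal S_0$ unchanged. It therefore lowers the objective of (2), and that of (1) for every $\lambda$. $\square$

### C.3. Proof of Theorem 4.3

Let $\nu$ be the indicator that the origin is clean, and let $\sigma\in\{0,\pm1\}$ be its corruption sign. With $j$ from (B.3), take

$$w=(\nu/q-1)*j,\qquad w'=(2A_F/q)\,\sigma*j.$$

Then

$$\mathcal Y_{u,v}=\sqrt{K/N}\,a_u\nu_{u,v}/q+\lambda\sigma_{u,v}.$$

Thus $\mathcal Y$ vanishes outside $\Omega$ and equals $\lambda\operatorname{sgn}(\mathcal S_0)$ on $\Gamma$. By Lemma A.1, its magnitude on $\Lambda$ is at most $\lambda/2$.

The variable $a_u(\nu/q-1)+2A_F\sigma/q$ is centered, and its variance is

$$\frac{a_u^2(1-q)}q+\frac{4A_F^2p\gamma}{q^2}\le\frac{4A_F^2p}{q^2}.$$

Equations (B.1), (B.3), (C.1), and (8) give $\|\mathbf W\|_2^2\le c_d/3+o(1)$ with high probability, and $c_d/3<1$.

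Each component of $w^{[u]}_{u,v}$ is a sum of independent, bounded, centered variables with square-summable coefficients. Hoeffding's inequality, a union bound, and (C.2) give $\|\mathcal R\|_\infty\le C\sqrt{\log m/N}$ with high probability. Combining this with (A.7) shows that, for all $\mathcal H$,

$$|\langle\mathcal R,\mathcal H\rangle|\le C\frac{\sqrt{\log m}}{\ell}\,\lambda y+C\sqrt{\frac{\ell\log m}m}\;x=o(1)(\lambda y+x).$$

Every feasible pair in (1) has the form $(\mathcal L_0+\mathcal H,\ \mathcal S_0-\mathscr P_\Omega(\mathcal H))$, and

$$\|\mathcal S_0-\mathscr P_\Omega(\mathcal H)\|_1\ge\|\mathcal S_0\|_1-\langle\operatorname{sgn}(\mathcal S_0),\mathcal H\rangle+y.$$

By (5), its objective exceeds that of the true pair by at least

$$(1-\|\mathbf W\|_2)x+\lambda y/2-o(1)(\lambda y+x).$$

This is positive unless $x=y=0$, in which case $\mathcal H=0$ by Lemma A.2. $\square$

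## Appendix D. Proofs of the Lower Bounds

### D.1. Proof of Proposition 4.4

Here $d_i\in[1,2^dK]$ denotes the number of occurrences of the index $i\in[m]^d$ in the lifted matrix. Normalize so that $\|\mathbf X_0\|_F^2=\sum_id_i(\mathcal L_0)_i^2=1$. For an index set $E$, put $\tau(E)=\sum_{i\in E}1/d_i$. By Chebyshev's inequality, with high probability,

$$\frac{\tau(\Gamma)}{\tau(\Lambda)}=\frac{p\gamma}q+o(1),\qquad|\langle\operatorname{sgn}(\mathcal S_0),\mathcal L_0\rangle|\le N^{1/4},$$

and $\tau(\Gamma)\ge N/C$ if $\gamma>0$. We work on this event, which does not involve $\lambda$.

Suppose that the true pair minimizes (1). The optimality condition gives $\mathcal Y=\mathscr A^*(\mathbf Z)$ with $\|\mathbf Z\|_2\le1$ and $\langle\mathcal Y,\mathcal L_0\rangle=\sqrt{r_*}$. This tensor vanishes outside $\Omega$, equals $\lambda\operatorname{sgn}(\mathcal S_0)$ on $\Gamma$, and is bounded by $\lambda$ on $\Lambda$. Cauchy–Schwarz gives

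$$\sum_i\mathcal Y_i^2/d_i\le\|\mathbf Z\|_F^2\le K.$$

Let $E_\Lambda=\sum_{i\in\Lambda}\mathcal Y_i^2/d_i$. Since $E_\Lambda\le\lambda^2\tau(\Lambda)$,

$$K\ge E_\Lambda+\lambda^2\tau(\Gamma)\ge(p/q-o(1))E_\Lambda.$$

If $\gamma>0$, the first inequality forces $\lambda=O(N^{-1/2})$. In all cases, therefore, $\langle\mathscr P_\Lambda(\mathcal Y),\mathcal L_0\rangle=\sqrt{r_*}+o(1)$. Applying Cauchy–Schwarz again yields

$$\sum_{i\in\Lambda}d_i(\mathcal L_0)_i^2\ge(1-o(1))\frac{p\,r_*}{qK}.$$

The left side has mean $q$, so Markov's inequality proves the bound. For (2), the same argument applies with $\Gamma=\varnothing$ and $E_\Lambda\le K$. $\square$

### D.2. Proof of Theorem 4.5

Let $\mathbf X^{\rm c}$ be the $m\times r$ circular lift of $f$, so that $\mathscr A_{\rm circ}(\mathcal L_0)=\mathbf X^{\rm c}\otimes\mathbf 1\mathbf 1^{\mathsf T}$. Split $\mathbf X^{\rm c}$ into its first $m-r+1$ rows $\mathbf X'$ and its $r-1$ wrapped rows $\mathbf X''$. Put $\bar{\mathbf 1}=\mathbf 1/\sqrt r$ and $\mathbf Q_1=\mathbf I_r-\bar{\mathbf 1}\bar{\mathbf 1}^{\mathsf T}$. By smoothness,

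$$\mathbf X'\bar{\mathbf 1}=\varsigma z,\qquad\varsigma\asymp\sqrt m,\qquad\|z\|_2=1,\qquad\|z\|_\infty+\|\mathbf X'\mathbf Q_1\|_F=O(m^{-1/2}).$$

For large $m$, the wrapped block is $\mathbf X''=F(0)\mathbf 1\mathbf 1^{\mathsf T}+\Delta\mathbf S$. Here $\Delta=F(1)-F(0)\ne0$, and $\mathbf S_{k,t}$ is the indicator of $t\ge r-k$ for $1\le k<r$.

Let $\mathbf D$ have rows $(\mathbf e_{r-k}-\mathbf e_{r-k-1})^{\mathsf T}$. These rows span $\mathbf 1^\perp$, and $\mathbf S\mathbf D^{\mathsf T}=\mathbf I$. Hence

$$\mathbf X''\mathbf Q_1=\Delta(\mathbf D\mathbf D^{\mathsf T})^{-1}\mathbf D.$$

The least singular value of $\mathbf X^{\rm c}$ stays bounded away from zero. Indeed, if $\mathbf X^{\rm c}\xi\to0$ along a sequence of unit vectors, then the block $\mathbf X'$ forces $\bar{\mathbf 1}^{\mathsf T}\xi\to0$. The block $\mathbf X''$ then forces $\mathbf Q_1\xi\to0$, a contradiction. This proves the rank assertion.

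We next locate the polar factor $\mathbf O^{\rm c}$ of $\mathbf X^{\rm c}$. The matrix

$$\mathbf O'=\begin{bmatrix}z\bar{\mathbf 1}^{\mathsf T}\\ \operatorname{sgn}(\Delta)(\mathbf D\mathbf D^{\mathsf T})^{-1/2}\mathbf D\end{bmatrix}$$

has orthonormal columns, and

$$\|\mathbf X^{\rm c}\|_*\le\|\mathbf X^{\rm c}\bar{\mathbf 1}\|_2+\|\mathbf X^{\rm c}\mathbf Q_1\|_*=\varsigma+\|\mathbf X''\mathbf Q_1\|_*+o(1)=\langle\mathbf O',\mathbf X^{\rm c}\rangle+o(1).$$

On the other hand,

$$2\big(\|\mathbf X^{\rm c}\|_*-\langle\mathbf O',\mathbf X^{\rm c}\rangle\big)=\operatorname{Tr}\Big[(\mathbf O^{\rm c}-\mathbf O')\big((\mathbf X^{\rm c})^{\mathsf T}\mathbf X^{\rm c}\big)^{1/2}(\mathbf O^{\rm c}-\mathbf O')^{\mathsf T}\Big].$$

The singular-value bound now implies $\|\mathbf O^{\rm c}-\mathbf O'\|_F\to0$.

Let $b\in\mathbb R^m$ be the image of $\mathbf O^{\rm c}$ under the adjoint of the one-dimensional circular lifting. The circular lift of $\mathbf e_1-\mathbf e_m$ equals $\mathbf D$ on the wrapped rows and has just two other nonzero entries. Therefore

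$$|b_1-b_m|\to\|\mathbf D\|_*\ge\|\mathbf D\|_F^2/\|\mathbf D\|_2\ge r-1\ge r/2.$$

Choose $u\in\{1,m\}$ with $|b_u|\ge r/4-o(1)$. Let $\omega$ be the observation mask of slice $u$, and set

$$\mathcal H=-\operatorname{sgn}(b_u)\,\mathbf e_u\otimes(\mathbf 1-\omega).$$

This tensor vanishes on $\Omega$. With high probability, the linear term in the circular version of (4) equals $-|b_u|\sqrt{JM}\,(1-p+o(1))$.

The remaining term is at most $\|\mathscr A_{\rm circ}(\mathcal H)(\mathbf I\otimes\mathbf Q)\|_*$. The circular lift of $\mathbf e_u$ has nuclear norm $r$, and $\mathbf Q$ annihilates the lift of $\mathbf 1$. The lift of $\omega$ has $J$ columns, each of norm $\|\omega\|_F$. This term is therefore at most

$$rJ\|\omega\|_F=rJ\sqrt{(p+o(1))M}.$$

The derivative is thus negative with high probability whenever $\sqrt{Jp}<(1-p)/4$. If $p\le r/(20K)=1/(20J)$, the left side is below $0.23$ and the right side is above $0.24$. A small step along $\mathcal H$ then lowers the circular objective, whatever the values of $\gamma$ and $\lambda$. $\square$

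## References

[1] W. Zhou, F. Zhang, W. Qin, J. Huang, Robust tensor completion via reflective convolution nuclear norm minimization, arXiv:2610.04979 (2026).

[2] E. J. Candès, B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009) 717–772.

[3] E. J. Candès, T. Tao, The power of convex relaxation: Near-optimal matrix completion, IEEE Trans. Inf. Theory 56 (2010) 2053–2080.

[4] Y. Chen, Y. Chi, Robust spectral compressed sensing via structured matrix completion, IEEE Trans. Inf. Theory 60 (2014) 6576–6601.

[5] G. Liu, W. Zhang, Recovery of future data via convolution nuclear norm minimization, IEEE Trans. Inf. Theory 69 (2023) 650–665.

[6] W. Li, Y. Li, K. Du, Y. Yu, G. Liu, Inductive convolution nuclear norm minimization for tensor completion with arbitrary sampling, arXiv:2604.17001 (2026).

[7] E. W. Montroll, Random walks on lattices. III. Calculation of first-passage times with application to exciton trapping on photosynthetic units, J. Math. Phys. 10 (1969) 753–765.

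[8] W. Th. F. den Hollander, Random walks on lattices with randomly distributed traps. I. The average number of steps until trapping, J. Stat. Phys. 37 (1984) 331–367.

[9] R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge University Press, 2016.

[10] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inf. Theory 57 (2011) 1548–1566.

[11] E. J. Candès, X. Li, Y. Ma, J. Wright, Robust principal component analysis?, J. ACM 58 (2011), Article 11.
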